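\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\D{\mathcal{D}}
\def\ve{\varepsilon}
\def\h{\hfill\triangle}
\def\inte{\operatorname{int}}
\def\diam{\operatorname{diam}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Comment}[Theorem]{Comment}

\begin{document}
\begin{center}
{\bf\large VARIATIONAL PRINCIPLES FOR ACYCLIC DOMINATION STRUCTURES:\\
THE EXACT ROLE OF THE NUMBER OF CRITERIA}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\small{\bf Abstract}. We determine when the absence of domination cycles, which is necessary for an Ekeland variational principle under variable domination, is also sufficient. Consider bounded lower semicontinuous objectives on complete quasimetric spaces $(X,q)$, perturbations $\omega(q)k$, and continuous fields of pointed convex cones in $\R^m$ that contain a fixed neighborhood of $k$. Acyclicity implies the principle if and only if $\liminf_{s\downarrow0}\omega(s)/s^{\alpha_m}>0$, where $\alpha_1=\alpha_2=1$ and $\alpha_m=1/m$ for $m\ge3$. This holds for both efficient and nondominated solutions. With two criteria, the principle with the usual linear perturbation is equivalent to the absence of cycles of length two. With three or more, it can fail even for smooth acyclic cone fields. The principle with exponent $1/m$ also holds for nonconvex and nonconic domination sets, and for nondominated solutions it needs no continuity of the structure. The results give the exact resistance to move that guarantees ex ante and ex post traps without transitivity.
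\normalsize

\section{Introduction}

The tradeoffs that a decision maker accepts between several criteria often depend on the current outcome. Yu \cite{yu} modeled this by attaching a domination set $\D(y)$ to each outcome $y$; see \cite{eich} for the subsequent theory. In this setting the {\em Ekeland variational principle} (EVP) \cite{ek} should provide a point $x_*$ such that, for every $x\ne x_*$,
\begin{equation}\label{goal}
f(x_*)-f(x)-\lambda q(x_*,x)k\notin\D(f(x_*)),\quad\mbox{respectively}\quad\notin\D(f(x)).
\end{equation}
The first version concerns {\em efficiency} and the second {\em nondomination}. Bao, Mordukhovich, Soubeyran, and Tammer \cite{bmst} obtained principles of both kinds and interpreted $x_*$ as an {\em ex ante} or {\em ex post trap} for an agent who resists change. They assume inclusions between the domination sets, which make the relation transitive or allow its comparison with one fixed order. Variable domination is in general not transitive, and so it is natural to ask which structures admit such a principle at all.

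A cycle of strict dominations is an obvious obstruction. We show that, for continuous pointed convex cones in $\R^m$ containing a fixed neighborhood of $k$, it is the {\em only} obstruction to \eqref{goal} when $m\le2$, and that this is false for every $m\ge3$. In the latter case cycles become the only obstruction again once $q$ is replaced by $q^{1/m}$, and no perturbation of smaller order will do. The critical exponents for $m=1,2,3,4,5,\ldots$ are thus
$$
1,\quad1,\quad\tfrac13,\quad\tfrac14,\quad\tfrac15,\quad\ldots
$$

Section~\ref{concepts} introduces gains, chains, and traps, and Section~\ref{known} reviews the closest results. Section~\ref{new} states the classification and proves the variational principles. They rest on a volume estimate valid in all dimensions and on a finer cancellation argument in the plane. Section~\ref{sharp} constructs cone fields showing that the exponent is optimal. Section~\ref{behav} draws the consequences for worthwhile-move dynamics.

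\section{Domination Chains and Variational Traps}\label{concepts}

Throughout, $Y=\R^m$, the cone $C\subseteq Y$ is closed, convex, and pointed, and $k\in\inte C$. The model case is $C=\R^m_+$ with $k=(1,\ldots,1)$. By a {\em domination structure} we mean a mapping $\D:Y\rightrightarrows Y$ whose values are closed sets $A$ with
$$
0\in A\ne Y\quad\mbox{and}\quad A+C\subseteq A.
$$
For such a set put $g_A(d):=\sup\{t\in\R\mid d-tk\in A\}$. Up to signs this is the Gerstewitz functional; see \cite[Theorem~2.3.1]{grtz}. It is finite and has the elementary properties
\begin{gather*}
g_A(d)\ge t\iff d-tk\in A,\qquad g_A(d)>0\iff d\in\inte A,\\
g_A(d+tk)=g_A(d)+t,\qquad g_A(d+d')\ge g_A(d)+g_C(d').
\end{gather*}
Fix $\kappa>0$ with $g_C(d)\ge-\kappa\|d\|$ for all $d$. Then each $g_A$ is $\kappa$-Lipschitz, and $g_A\ge g_C$. If $A$ is a convex cone, then $g_A$ is superadditive and positively homogeneous. We write $g(y,d):=g_{\D(y)}(d)$.

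\begin{Definition}[\bf regular structures]
The structure $\D$ is {\sc lower semicontinuous} (resp.\ {\sc continuous}) if $g(\cdot,d)$ is lower semicontinuous (resp.\ continuous) for each $d$. It is {\sc regular} if it is continuous and its values are pointed convex cones.
\end{Definition}

The first two notions are inner semicontinuity and continuity in the Painlev\'e--Kuratowski sense. The next definition quantifies the two binary relations of \cite[Definition~2.2]{bmst}.

\begin{Definition}[\bf gains, chains, and cycles]
The {\sc ex ante} and {\sc ex post gains} of a move from $y$ to $v$ are
$$
a_E(y,v):=g(y,y-v)\quad\mbox{and}\quad a_N(y,v):=g(v,y-v).
$$
Fix $\circ\in\{E,N\}$, put $a:=a_\circ$, and write $y\to v$ if $a(y,v)>0$. A {\sc chain} is a sequence with $y_i\to y_{i+1}$ for all consecutive terms. A {\sc cycle} is a chain $y_0\to\cdots\to y_n=y_0$ with $n\ge1$. We call $\D$ {\sc acyclic} if it has no cycles, and {\sc asymmetric} if $y\to v\to y$ never occurs.
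\end{Definition}

These notions always refer to the chosen index $\circ$. The {\em reflected} structure $\widetilde\D(y):=\D(-y)$ satisfies
\begin{equation}\label{dual}
a_N^{\widetilde\D}(-v,-y)=a_E^{\D}(y,v).
\end{equation}
Thus reflection turns ex ante chains into reversed ex post chains with the same gains, and conversely. It also preserves regularity.

As in \cite{bmst}, a {\em quasimetric} $q:X\times X\to[0,\infty)$ vanishes on the diagonal and satisfies the triangle inequality. A sequence {\em forward-converges} to $x$ if $q(x_n,x)\to0$, and it is {\em forward-Cauchy} if $\sup_{j\ge n}q(x_n,x_j)\to0$. Closedness and semicontinuity on $X$ refer to forward-convergent sequences. We call $(X,q,f)$, with $X\ne\emptyset$ and $f:X\to Y$, an {\em admissible problem} if:
\begin{itemize}
\item every forward-Cauchy sequence forward-converges, and forward limits are unique;
\item $\liminf_n g_C(f(x_n)-f(x))\ge0$ whenever $q(x_n,x)\to0$.
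\end{itemize}
Uniqueness of limits gives $q(x,u)>0$ for $u\ne x$. For $C=\R^m_+$, the second condition says that the components of $f$ are lower semicontinuous.

\begin{Definition}[\bf resistance and traps]
A {\sc resistance} is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The set of {\sc worthwhile moves} from $x$ is
$$
W(x):=\big\{u\in X\;\big|\;a(f(x),f(u))\ge\omega(q(x,u))\big\},
$$
and $x$ is a {\sc trap} if $W(x)=\{x\}$. The {\sc reachable set} $R(x_0)$ is the smallest closed set that contains $x_0$ and contains $W(x)$ along with each of its points $x$.

The structure $\D$ has property ${\rm EVP}_\circ(\omega)$ if, for each resistance $\lambda\omega$ with $\lambda>0$, each admissible problem with bounded $f$, and each $x_0\in X$, the set $R(x_0)$ contains a trap.
\end{Definition}

For the resistance $\lambda s$, traps are exactly the points satisfying \eqref{goal}. All our negative results use the following device.

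\begin{Proposition}[\bf chains that exclude traps]\label{real}
Let $\{y_n\}_{n\in\Z}$ be a bounded chain. Suppose that there are numbers $d_n\in(0,1]$ with
$$
\omega(d_n)\le a(y_n,y_{n+1})\quad\mbox{and}\quad\sum_{n\ge0}d_n=\sum_{n<0}d_n=\infty.
$$
Then some bounded continuous mapping $f:\R\to Y$ has no trap for the resistance $\omega$ and the usual metric.
\end{Proposition}
{\bf Proof}. Choose $x_n\in\R$ with $x_{n+1}-x_n=d_n$, so that the intervals $[x_n,x_{n+1}]$ cover $\R$. Let $\ell$ be affine on each of them with $\ell(x_n)=y_n$. Given $x$, take a nearest node $x_n$ and put
$$
f(x):=\ell(x)+\big(\kappa\|\ell(x)-y_n\|+\omega(|x-x_n|)\big)k.
$$
At a midpoint both choices of the node give the same value. Hence $f$ is continuous and bounded, and $f(x_n)=y_n$. A node is not a trap because $x_{n+1}\in W(x_n)$. From any other $x$ the move to a nearest node is worthwhile, since $a(f(x),y_n)\ge g_C(f(x)-y_n)\ge\omega(|x-x_n|)$. $\h$

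\section{Overview of Known Results}\label{known}

The closest earlier results fall into four groups.

{\em Nested domination sets}. The efficiency principle in \cite[Theorem~4.7]{bmst} is proved for the frozen set $\D(f(x_0))$. It gives \eqref{goal} if the resulting point satisfies $\D(f(x_*))\subseteq\D(f(x_0))$. The nondomination principle in \cite[Theorem~4.14]{bmst} requires $\D(f(x))\subseteq\D(f(x_0))$ on $W(x_0)$ together with a condition ensuring transitivity. These results develop those of \cite{bms}. Unlike ours, they allow infinite-dimensional image spaces and nonsolid sets.

{\em Scalarized conclusions}. The principles in \cite[Theorem~4.7]{best} and \cite[Theorem~3.1]{dgst} produce a minimizer of a perturbed scalar function with a fixed reference point, and do not assert \eqref{goal}. Conclusions in terms of nondomination itself, under weaker assumptions, are asked for in \cite[Comment~3.10]{bmst}.

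{\em Cyclic antimonotonicity}. The equilibrium versions of EVP in \cite{cg,bg} dispense with the triangle inequality for the bifunction. Applied to $-a$, their hypothesis requires the {\em sum} of the gains along every closed sequence to be nonpositive. Acyclicity requires only that {\em one} of those gains be nonpositive.

{\em Acyclic relations}. The Bergstrom--Walker theorem \cite{berg,walk} gives maximal elements of acyclic relations with open lower sections on compact spaces. For half-space-valued structures, ex post acyclicity is cyclic quasi-monotonicity of the normals, and De Pascale and Pegon \cite{dp} prove that this yields a quasi-convex potential. Both results are ordinal. To replace compactness by completeness we need to control the sizes of the gains.

\begin{Example}[\bf a nontransitive asymmetric structure]\label{ex}
{\rm Let $m=2$, $k=(0,1)$, $C=\{(z,t)\mid t\ge2|z|\}$, and $\circ=E$. With $\phi(t):=\min\{1,\max\{0,t\}\}$, define the regular structure
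$$
\D(z,t):=\big\{(z',t')\;\big|\;t'\ge\phi(t)z',\ \ t'\ge(\phi(t)+\tfrac12)z'\big\}.
$$
Suppose that $(z_1,t_1)$ and $(z_2,t_2)$ form a cycle. Then $z_1\ne z_2$, say $z_1<z_2$, and the slope $s$ of the segment joining the points satisfies $\phi(t_2)+\frac12<s<\phi(t_1)$. Hence $s>0$ and $t_2>t_1$, which contradicts the monotonicity of $\phi$. So $\D$ is asymmetric, and Theorem~\ref{evp} below applies with linear resistance.

On the other hand, no nonzero linear functional is nonnegative on both $\D(0,0)$ and $\D(0,1)$. Cyclic antimonotonicity fails, since the gains between $(0,1)$ and $(2,0)$ are $3$ and $-2$. Transitivity fails too: for $0<\ve\le1$ and
$$
y_0=(0,\tfrac12),\qquad y_1=(2,\tfrac32-\tfrac\ve2),\qquad y_2=(8,6)
$$
we have $a(y_0,y_1)=\ve/2$, $a(y_1,y_2)\ge1$, and $a(y_0,y_2)=-3/2$.}
\end{Example}

\section{New Variational Principles for Acyclic Structures}\label{new}

Here is the main result. Its proof is completed in Section~\ref{sharp}.

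\begin{Theorem}[\bf exact resistance for acyclic domination]\label{main}
Put $\alpha_1=\alpha_2:=1$ and $\alpha_m:=1/m$ for $m\ge3$. For each $\circ\in\{E,N\}$ and each resistance $\omega$ the following hold:
\begin{itemize}
\item[\bf(i)] Every domination structure with property ${\rm EVP}_\circ(\omega)$ is acyclic.
\item[\bf(ii)] All regular acyclic structures on $\R^m$ have property ${\rm EVP}_\circ(\omega)$ if and only if
\begin{equation}\label{thr}
\liminf_{s\downarrow0}\frac{\omega(s)}{s^{\alpha_m}}>0.
\end{equation}
\end{itemize}
\end{Theorem}

For a bounded set $\Omega\subseteq Y$ and $\theta\ge1$, define
$$
G_\theta(\Omega):=\sup\Big\{\sum_{i=0}^{n-1}a(y_i,y_{i+1})^\theta\;\Big|\;n\ge0,\ \ y_0\to\cdots\to y_n\mbox{ is a chain in }\Omega\Big\}.
$$
Our first estimate measures progress along a chain by volume, an idea familiar from Geroch's construction of time functions \cite{ger}.

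\begin{Lemma}[\bf gain estimate in every dimension]\label{vol}
There is a constant $c$, depending only on $C$, $k$, and the norm, such that $G_m(\Omega)\le(c\diam\Omega)^m$ for every acyclic structure and every nonempty bounded set $\Omega$.
\end{Lemma}
{\bf Proof}. By \eqref{dual} we may take $\circ=E$. The set $I:=\inte C\cap(k-\inte C)$ is open, bounded, and nonempty. Given a chain in $\Omega$ with gains $a_i:=a(y_i,y_{i+1})$, put $I_i:=y_{i+1}+a_iI$. If $v=y_{i+1}+a_id$ with $d\in I$, then $v-y_{i+1}\in\inte C$ and
$$
y_i-v=(y_i-y_{i+1}-a_ik)+a_i(k-d)\in\D(y_i)+\inte C.
$$
Thus $y_i\to v\to y_{i+1}$ for all $v\in I_i$. A point $v\in I_i\cap I_j$ with $i<j$ would give the cycle $v\to y_{i+1}\to\cdots\to y_j\to v$. Hence the sets $I_i$ are disjoint.

Acyclicity also gives $g(y,0)=0$, so $a_i\le\kappa\diam\Omega$. Therefore all $I_i$ lie in the ball about $y_0$ of radius $(1+\kappa\sup_{d\in I}\|d\|)\diam\Omega$. The volume of this ball bounds $\operatorname{vol}(I)\sum_ia_i^m$. $\h$\medskip

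In the plane, Lemma~\ref{vol} controls only the squares of the gains. For regular structures we can control the gains themselves. Claim~1 below is a cone analogue of Rose's theorem on revealed preference with two goods \cite{rose}.

\begin{Lemma}[\bf gain estimate for two criteria]\label{plane}
Every regular asymmetric structure on $\R^2$ is acyclic and satisfies $G_1(\Omega)<\infty$ for all bounded $\Omega$.
\end{Lemma}
{\bf Proof}. Again take $\circ=E$. Choose coordinates $y=(z,t)$ with $k=(0,1)$, and put
$$
p(y):=g(y,(-1,0)),\qquad r(y):=-g(y,(1,0)).
$$
These functions are continuous, and $p\le r$ by superadditivity. Equality at $y$ would put both vectors $\pm(1,r(y))$ into $\D(y)$. Hence $p<r$ by pointedness. In terms of the concave function
$$
T_y(\zeta):=t+\min\{p(y)(\zeta-z),\,r(y)(\zeta-z)\},
$$
the gain is $a(y,(z',t'))=T_y(z')-t'$.

For a nonempty finite set $F\subseteq\R^2$, let $u_F$ be the convex function whose graph is the lower boundary of $\operatorname{conv}F$.\\[1ex]
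{\bf Claim~1}: {\em The structure is acyclic. For every chain $y_0\to\cdots\to y_j$ and $F=\{y_0,\ldots,y_j\}$ we have $T_{y_j}\le u_F$ on the domain of $u_F$.}

Take any nonempty finite $F$, and list the vertices $v_1,\ldots,v_l\in F$ of the graph of $u_F$ from left to right. Let $i$ be the first index for which $i=l$ or $v_i\not\to v_{i+1}$. If $i>1$, then $v_{i-1}\to v_i$, and so $v_i\not\to v_{i-1}$ by asymmetry. The convex function $u_F-T_{v_i}$ vanishes at the abscissa of $v_i$, is affine along each adjacent edge, and is nonnegative at the adjacent vertices. It therefore has a local, and hence global, minimum equal to zero. Thus $T_{v_i}\le u_F$, and no arrow leads from $v_i$ to a point of $F$. It follows that $F$ is not the vertex set of a cycle. If $F=\{y_0,\ldots,y_j\}$ comes from a chain, then $v_i$ must be $y_j$. This proves the claim.\medskip

Enclose $\Omega$ in a square $K=[-b,b]^2$, and let $|p|,|r|\le M$ on $K$. By compactness there is $\rho>0$ such that, for $y,y'\in K$,
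\begin{equation}\label{near}
|z-z'|\le2\rho,\quad|t-t'|\le(2M+1)\rho\quad\Longrightarrow\quad p(y)\le r(y').
\end{equation}
Take a chain $y_i=(z_i,t_i)$, $0\le i\le n$, in $K$. Put $(\epsilon_i,s_i):=(1,p(y_i))$ if $z_{i+1}\ge z_i$, and $(\epsilon_i,s_i):=(-1,r(y_i))$ otherwise. Call $i$ a {\em crossing} of $\zeta$ if $\zeta$ lies strictly between $z_i$ and $z_{i+1}$. Since $a(y_i,y_{i+1})=t_i-t_{i+1}+s_i(z_{i+1}-z_i)$, we have
\begin{equation}\label{int}
\sum_{i=0}^{n-1}a(y_i,y_{i+1})=t_0-t_n+\int_{-b}^b\Sigma(\zeta)\,d\zeta,\qquad
\Sigma(\zeta):=\sum_{i\ {\rm crossing}\ \zeta}\epsilon_is_i.
\end{equation}
Fix $\zeta\in[-b,b]$ different from all $z_i$. The signs $\epsilon_i$ of its successive crossings alternate. For each crossing put
$$
\ell_i:=|\zeta-z_i|,\qquad h_i:=T_{y_i}(\zeta)=t_i+s_i(\zeta-z_i).
$$
The numbers $h_i$ lie in an interval of length $H:=2b(1+2M)$.\\[1ex]
{\bf Claim~2}: {\em If $i<j$ are crossings, then $h_j\le h_i$. If also $\epsilon_j=-\epsilon_i$, then}
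\begin{align}
\epsilon_is_i+\epsilon_js_j&\le(h_i-h_j)/\rho&&\mbox{when }\ell_i>\rho,\label{long}\\
\epsilon_is_i+\epsilon_js_j&\le2M(h_i-h_j)/\rho&&\mbox{when }\ell_i,\ell_j\le\rho.\label{short}
\end{align}

Both $y_i$ and $y_{i+1}$ belong to $F=\{y_0,\ldots,y_j\}$, and the segment joining them lies below the graph of $T_{y_i}$. Claim~1 gives $h_j\le u_F(\zeta)\le h_i$.

If the signs are opposite, then $\zeta$ separates $z_i$ from $z_j$. The inequality $T_{y_j}(z_i)\le t_i$ from Claim~1 now reads
$$
h_j+s_j(z_i-\zeta)\le h_i+s_i(z_i-\zeta).
$$
Equivalently, $(\epsilon_is_i+\epsilon_js_j)\ell_i\le h_i-h_j$, which gives \eqref{long}.

Suppose that $\ell_i,\ell_j\le\rho$. If $h_i-h_j>\rho$, then \eqref{short} follows from $|s_i|,|s_j|\le M$. Otherwise $|z_i-z_j|\le2\rho$ and $|t_i-t_j|\le(2M+1)\rho$. The left side of \eqref{short} equals $p(y_i)-r(y_j)$ or $p(y_j)-r(y_i)$, so it is nonpositive by \eqref{near}.\\[1ex]
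{\bf Claim~3}: {\em We have $\Sigma(\zeta)\le(1+2M)H/\rho+2M$.}

Scan the crossings in increasing order. On meeting an unpaired crossing $i$ with $\ell_i>\rho$, pair it with the next crossing, if there is one. These pairs occupy disjoint intervals of indices, and the $h_i$ are nonincreasing. By \eqref{long}, the pairs contribute at most $H/\rho$ in total.

Deleting adjacent pairs preserves the alternation of signs. All remaining crossings, except possibly the last, have $\ell_i\le\rho$. Pair those with $\ell_i\le\rho$ consecutively. By \eqref{short}, these pairs contribute at most $2MH/\rho$. At most two crossings remain, and they contribute at most $2M$.

The bound in Claim~3 does not depend on the chain, so \eqref{int} completes the proof. $\h$

\begin{Theorem}[\bf variational principle without transitivity]\label{evp}
Let $(X,q,f)$ be an admissible problem, and let $x_0\in X$, $\lambda>0$, and $\circ\in\{E,N\}$. Impose one of the following assumptions:
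\begin{itemize}
\item[\bf(A1)] {\sc(any number of criteria)} $\theta=m$ and $\D$ is acyclic. If $\circ=E$, then $\D$ is also lower semicontinuous.
\item[\bf(A2)] {\sc(two criteria)} $m=2$, $\theta=1$, and $\D$ is regular and asymmetric.
\end{itemize}
Consider the resistance $\lambda s^{1/\theta}$, and suppose that $f$ is bounded on $R(x_0)$. Then there is $x_*\in R(x_0)$ such that:
\begin{itemize}
\item[\bf(i)] For every $x\in X\setminus\{x_*\}$ we have
$$
f(x_*)-f(x)-\lambda q(x_*,x)^{1/\theta}k\notin
\begin{cases}\D(f(x_*))&\mbox{if }\circ=E,\\ \D(f(x))&\mbox{if }\circ=N.\end{cases}
$$
\item[\bf(ii)] $\lambda^\theta q(x_0,x_*)\le G_\theta(\Omega)$ for every bounded open set $\Omega\supseteq f(R(x_0))$. In particular, {\rm(A1)} gives $\lambda q(x_0,x_*)^{1/m}\le c\diam f(R(x_0))$.
\end{itemize}
\end{Theorem}
{\bf Proof}. Write $R:=R(x_0)$ and fix a bounded open set $\Omega\supseteq f(R)$. In the manner of Rockafellar's construction of potentials \cite{rock}, define for $y\in\Omega$
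$$
V(y):=\sup\Big\{\sum_{i=0}^{n-1}a(y_i,y_{i+1})^\theta\;\Big|\;n\ge0,\ \ y=y_0\to\cdots\to y_n\mbox{ in }\Omega\Big\}.
$$
By Lemma~\ref{vol} or Lemma~\ref{plane}, we have $0\le V\le G_\theta(\Omega)<\infty$. Adding a first step to a chain shows that
\begin{equation}\label{drop}
y,v\in\Omega,\quad y\to v\quad\Longrightarrow\quad V(y)\ge V(v)+a(y,v)^\theta.
\end{equation}
{\bf Claim~1}: {\em The function $\psi:=V\circ f$ is lower semicontinuous on $R$.}

The function $a_N(\cdot,v)$ is Lipschitz for every structure. If $\D$ is lower semicontinuous, then so is $a_E(\cdot,v)$, because $a_E(y',v)\ge g(y',y-v)-\kappa\|y'-y\|$. In either case, a sufficiently small change of the first point of a chain leaves it a chain and lowers its sum by arbitrarily little. Hence $V$ is lower semicontinuous.

Let $x_n$ forward-converge to $x$ in $R$. For small $\eta>0$, the point $f(x)-\eta k$ lies in $\Omega$, and
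$$
a(f(x_n),f(x)-\eta k)\ge g_C(f(x_n)-f(x))+\eta>0
$$
for large $n$. By \eqref{drop}, $\liminf_n\psi(x_n)\ge V(f(x)-\eta k)$. Letting $\eta\downarrow0$ proves the claim.\medskip

For $x\in R$ put $S(x):=\{u\in R\mid\psi(u)+\lambda^\theta q(x,u)\le\psi(x)\}$. These sets are closed by Claim~1 and the inequality $q(x,u)\le q(x,u_n)+q(u_n,u)$. Also $x\in S(x)$, and $S(u)\subseteq S(x)$ whenever $u\in S(x)$.\\[1ex]
{\bf Claim~2}: {\em We have $W(x)\subseteq S(x)$ for $x\in R$, and $S(x_0)=R$.}

If $u\in W(x)\setminus\{x\}$, then $u\in R$ and $a(f(x),f(u))\ge\lambda q(x,u)^{1/\theta}>0$. Thus $u\in S(x)$ by \eqref{drop}. Consequently $S(x_0)$ is closed and invariant under $W$, and the minimality of $R$ gives $S(x_0)=R$.\\[1ex]
{\bf Claim~3}: {\em There is $x_*\in R$ with $S(x_*)=\{x_*\}$.}

This is the standard argument for the scalar EVP. Choose $x_{n+1}\in S(x_n)$ with $\psi(x_{n+1})\le\inf_{S(x_n)}\psi+2^{-n}$. Then $\lambda^\theta q(x_{n+1},u)\le2^{-n}$ for all $u\in S(x_{n+1})$. The sequence is therefore forward-Cauchy, and its limit $x_*$ lies in every $S(x_n)$. Any $u\in S(x_*)$ also lies in every $S(x_n)$, so it is a forward limit as well and equals $x_*$.\medskip

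Claims~2 and 3 give $W(x_*)=\{x_*\}$, which is (i). The equality $S(x_0)=R$ gives $\lambda^\theta q(x_0,u)\le G_\theta(\Omega)$ for all $u\in R$ and every choice of $\Omega$. Together with Lemma~\ref{vol}, this proves (ii). $\h$

\begin{Comment}{\rm{\bf(a)} For $\circ=N$, assumption (A1) involves no convexity, conicity, or continuity of $\D$.

{\bf(b)} For $m=1$, $k=1$, and $\D\equiv\R_+$, we have $R(x_0)=W(x_0)\subseteq\{f\le f(x_0)\}$. Boundedness from below then suffices, and we recover the scalar EVP.

{\bf(c)} Two conclusions of \cite{bmst} cannot be kept without transitivity: that the trap is reached in {\em one} move, and that it lies near any given approximate solution. In Example~\ref{ex}, let $f$ map $0,\ve/2,1\in\R$ to $y_0,y_1,y_2$, and take the resistance $\lambda s$ with $\lambda\le1$. All gains from $0$ are smaller than $\ve$. Yet the only trap is $1$, and $1\notin W(0)$.}
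\end{Comment}

For Lipschitz objectives, the linear perturbation is available in every dimension.

\begin{Corollary}[\bf Lipschitz objectives]\label{lip}
Let $\D$ be regular and acyclic. Let $(X,q,f)$ be admissible, with $f$ bounded and $\|f(x)-f(u)\|\le Lq(x,u)$ for some $L>0$ and all $x,u$. Then for each $\lambda>0$ and $x_0\in X$, the set $R(x_0)$ contains a trap for the resistance $\lambda s$.
\end{Corollary}
{\bf Proof}. Put $\eta:=\lambda/(2L)$, and call a step from $y$ to $v$ {\em steep} if $a(y,v)>\eta\|y-v\|$. Every worthwhile move between distinct points gives a steep step. Fix a bounded open set $\Omega\supseteq f(X)$. Choose $\rho>0$ such that $|g(y,d)-g(y',d)|\le\eta\|d\|/2$ whenever $y,y'\in\Omega$ and $\|y-y'\|\le\rho$.

Split a finite steep chain in $\Omega$ into as few consecutive pieces as possible, each being a single step or having polygonal length at most $\rho$. Any two adjacent pieces have total length greater than $\rho$. By superadditivity and the choice of $\rho$, the gain between the endpoints of a piece of length $\ell$ exceeds $\eta\ell/2$. Lemma~\ref{vol}, applied to the chain of endpoints, bounds the number of pieces. Thus steep chains in $\Omega$ have uniformly bounded length. Their total gain is uniformly bounded too, since $a(y,v)\le\kappa\|y-v\|$.

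Define $V$ as before with $\theta=1$, using steep chains only. It is bounded and lower semicontinuous, and so is $V\circ f$ by the continuity of $f$. Claims~2 and 3 in the proof of Theorem~\ref{evp} now apply unchanged. $\h$

\section{Optimality of the Exponent}\label{sharp}

A cone that permits a step also permits every longer step in the same direction. To attain the volume bound with cones, we must therefore make about $\delta^{-m}$ gains of size $\delta$ along rays that never pass above an earlier point. A third criterion leaves enough room to do so.

Let $m\ge3$ and $\circ=E$ until stated otherwise. Take a linear functional $t$ that is positive on $C\setminus\{0\}$ with $t(k)=1$, and complete it to a coordinate system by small multiples of functionals vanishing at $k$. This gives coordinates $y=(z,w,t)\in\R\times\R^{m-2}\times\R$ with $k=(0,0,1)$ and $C\subseteq C_1$, where
$$
g_\beta(z,w,t):=t-\beta|z|-\|w\|,\qquad C_\beta:=\{g_\beta\ge0\},\qquad0<\beta\le1.
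$$
All norms in this section are $\ell^1$-norms, and $e$ is the first basis vector of $\R^{m-2}$. We call $t$ the {\em height} and $(z,w)$ the {\em horizontal} coordinates.

Given a continuous field $\xi:Y\to Y$ with $g_1(\xi(y))<0$ for all $y$, put
$$
\D_\xi(y):=C_1-\R_+\xi(y).
$$
This cone is polyhedral, and it is pointed because $\xi(y)\notin C_1$. We have $g(y,d)=\max_{s\ge0}g_1(d+s\xi(y))$. Since $g_1(d+s\xi(y))\le\|d\|+sg_1(\xi(y))$, the maximum may be taken over a bounded interval, locally uniformly in $y$. Thus $\D_\xi$ is regular, and
\begin{equation}\label{arrow}
y\to v\iff v\in y+\R_+\xi(y)-\inte C_1.
\end{equation}

\begin{Lemma}[\bf a block with many unit gains]\label{block}
Let $N\ge2$ be an integer and $n_*:=3N^m$. There are points $y_n=(z_n,w_n,t_n)$ and directions $\xi_n=(\epsilon_n,w_n',t_n')$, $0\le n\le n_*$, such that:
\begin{itemize}
\item[\bf(a)] For $n<n_*$ we have $y_{n+1}+a_nk\in y_n+\R_+\xi_n$ with $a_n>0$, and $a_n\ge1$ for at least $N^m$ indices.
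\item[\bf(b)] $g_1(y_n+s\xi_n-y_{n'})\le-1/n_*$ whenever $n'<n$ and $s\ge0$.
\item[\bf(c)] Either $\epsilon_n=1$ and $0\le z_n\le2N$, or $\epsilon_n=-1$ and $z_n=3N$. The latter holds for $n=0$ and $n=n_*$.
\item[\bf(d)] $\|w_n\|\le4mN$, $|t_n|\le5N$, $\|w_n'\|\le4m$, and $0\le t_n'<1$.
\end{itemize}
\end{Lemma}
{\bf Proof}. Run lexicographically through the $N^m$ indices
$$
(l,\nu,i)\in\{1,\ldots,N\}\times\{1,\ldots,N\}^{m-2}\times\{1,\ldots,N\},
$$
and call $l$ the {\em layer}. For each index list, in this order, the three points
$$
Q=(3N,4\nu,-4l-1),\quad S=(N-i,4\nu,-4l),\quad P=(N-i+2,4\nu+2e,-4l-1).
$$
End the whole list with another copy of the last $Q$, and give that copy the direction $(-1,0,0)$. The other directions are as follows:
\begin{itemize}
\item At $Q$ take $(-1,0,1/(2N+i))$. The ray passes through $S$.
\item At $S$ take $(1,e,0)$. The ray passes through $P+k$.
\item At $P$ take $(1,w',0)$, with $w'$ chosen so that the ray passes through, or vertically above, the next point. As $3N-z_P\ge N$, we have $\|w'\|\le4m$.
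\end{itemize}
This gives (a) with $a_n\ge0$. We next check (b) with $0$ on the right side. That is, no point of a ray may exceed an earlier point in height by more than their horizontal distance.

The rays from $P$ and from the final point are horizontal, and no earlier point is lower than they are.

The ray from $S$ has height $-4l$. The only earlier points that are lower are points $Q'$ and $P'$ of layer $l$, and they are lower by exactly $1$. Let $(l,\nu',i')$ be the index of such a point, so that $\nu_1'\le\nu_1$.
\begin{itemize}
\item If $\nu_1'<\nu_1$, the point has $w_1\le4\nu_1-2$, whereas $w_1\ge4\nu_1$ on the ray.
\item If $\nu'$ and $\nu$ differ in another coordinate, the horizontal distance is at least $4$.
\item If $\nu'=\nu$, consider the $1$-Lipschitz function $z-w_1+4\nu_1$. It equals $N-i$ on the ray and $3N$ at $Q'$. At $P'$ it equals $N-i'$, where $i'<i$.
\end{itemize}
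In each case the horizontal distance is at least $1$.

For the ray from $Q$ it suffices to treat the part with $z\ge0$, since afterwards the ray recedes from all listed points faster than it rises. That part has height below $-4l+1/2$. It is lower than all earlier layers, and it exceeds the points of layer $l$ in height by less than $3/2$. Listed points with $w\ne4\nu$ are at horizontal distance at least $2$. The remaining earlier points are copies of $Q$ and the points $S'$ with index $(l,\nu,i')$, $i'<i$. They lie on or vertically above the ray. Since its slope is less than $1$, the inequality holds for them as well.

Finally, replace $y_n$ by $y_n-(n/n_*)k$ and keep the directions. This adds $1/n_*$ to each $a_n$ and lowers the left side of (b) by $(n-n')/n_*$. Now (a) and (b) hold, while (c) and (d) follow from the formulas. $\h$\medskip

Both constructions below use the following data. For $j\in\Z$ put
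$$
\tau_j:=\frac1{1+2^j},\qquad\gamma_j:=\frac14\min\{\tau_{j-1}-\tau_j,\ \tau_j-\tau_{j+1}\},\qquad I_j:=[\tau_j-\gamma_j,\tau_j+\gamma_j].
$$
The intervals $I_j\subseteq(0,1)$ are disjoint and descend as $j$ increases. Fix a smooth function $\sigma:\R\to[-1,1]$ that equals $1$ on $[-\frac14,\frac94]$, equals $-1$ on $[\frac{11}4,\frac{13}4]$, and vanishes outside $J:=[-1,4]$. Put
$$
U(z,w,t):=t-\operatorname{dist}(z,J).
$$
Subtracting a vector of $\inte C_1$ strictly decreases $U$. Moreover,
\begin{equation}\label{U}
U\big(y+s(\sigma(z),0,\sigma(z)^2-1-b)\big)\le U(y)\quad\mbox{for all }y=(z,w,t)\mbox{ and }s,b\ge0.
\end{equation}
Indeed, the ray does not rise. If $z\in J$, then $U(y)=t$, and if $z\notin J$, the ray is vertical.

\begin{Theorem}[\bf failure below the critical resistance]\label{counter}
Let $m\ge3$, and let the resistance $\omega$ satisfy $\liminf_{s\downarrow0}\omega(s)/s^{1/m}=0$. For each $\circ\in\{E,N\}$ there are a regular acyclic structure on $\R^m$ with polyhedral values and a bounded continuous mapping $f:\R\to\R^m$ that has no trap for $\omega$.
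\end{Theorem}
{\bf Proof}. Put $\beta_j:=\gamma_j/(20m)$. Choose $s_j\in(0,2^{-m}]$ with $\omega(s_j)\le\beta_js_j^{1/m}/2$, and set $N_j:=\lceil s_j^{-1/m}\rceil$ and $\delta_j:=\beta_j/N_j$. Then
\begin{equation}\label{par}
N_j\ge2,\qquad\omega(s_j)\le\delta_j,\qquad N_j^ms_j\ge1.
\end{equation}
Define {\em block} $j$ as the image of the points from Lemma~\ref{block}, with $N=N_j$, under
$$
(z,w,t)\mapsto(z/N_j,\ \delta_jw,\ \tau_j+\delta_jt).
$$
The image rays have directions $(\epsilon_n,\beta_jw_n',\beta_jt_n')$. The value of $g_{\beta_j}$ at a difference of two images is $\delta_j$ times the value of $g_1$ at the original difference.

Concatenate the blocks in increasing order of $j$. From now on, $y_n$ and $\xi_n$, $n\in\Z$, denote the resulting points and directions. The points of block $j$ satisfy $\|w\|\le4m\beta_j$ and $|t-\tau_j|\le5\beta_j$, and its directions satisfy $g_{\beta_j}(\xi_n)<0$.

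Around each $y_n$ in block $j$ choose an open ball $B_n$ of radius at most $\beta_j$. By Lemma~\ref{block}(b), the radii can be taken so small that
\begin{equation}\label{sep}
(B_n+\R_+\xi_n-C_{\beta_j})\cap B_{n'}=\emptyset\quad\mbox{for }n'<n\mbox{ in block }j.
\end{equation}
On a ball $B_n$ of block $j$ we have $U=t\in I_j$, and $\sigma(z)$ equals the first coordinate of $\xi_n$. In particular, all the balls are disjoint. Take continuous functions $\chi_n:Y\to[0,1]$ that vanish outside $B_n$ and have $\chi_n(y_n)=1$. With $b(t):=\max\{0,\min\{t,1-t\}\}$, define
$$
\xi^0(y):=(\sigma(z),0,\sigma(z)^2-1-b(t)),\qquad\xi:=\xi^0+\sum_{n\in\Z}\chi_n\,(\xi_n-\xi^0).
$$
{\bf Claim~1}: {\em The structure $\D_\xi$ is regular.}

On a ball $B_n$ of block $j$ we have $\|\xi_n-\xi^0\|\le(4m+1)\beta_j+\max_{I_j}b$, which tends to zero as $|j|\to\infty$. Since the balls are disjoint, the series converges uniformly and $\xi$ is continuous. Outside the balls, $\xi=\xi^0$ is nonzero and has nonpositive height. Inside them, its first coordinate is $\pm1$ and its height is less than $1$. Thus $g_1(\xi)<0$ everywhere.\\[1ex]
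{\bf Claim~2}: {\em Let a chain with at least one step lead from $y\in B_n$ to $y'\in B_{n'}$, with all intermediate points outside the balls. Suppose that $n'\le n$ and that $n$ belongs to block $j$. Then $n'=n$ and}
\begin{equation}\label{pass}
y'-y\in\R_+\xi_n-\inte C_{\beta_j}.
\end{equation}

The point $y$ has height at most $\tau_j+6\beta_j$. The vector $\xi(y)$ has first coordinate $\pm1$ and height at most $\beta_j$. Since $J$ has length $5$, for all $s\ge0$ we get
$$
U(y+s\xi(y))\le\tau_j+6\beta_j+\beta_js-\max\{s-5,0\}\le\tau_j+11\beta_j\le\tau_j+\gamma_j.
$$
By \eqref{arrow}, the first step ends at a point with $U<\tau_j+\gamma_j$. By \eqref{U}, each later step decreases $U$. Hence $y'$ is not in a ball of an earlier block. So $n'$ belongs to block $j$, and $U\in I_j$ at every point of the chain.

At each of these points, either $z\notin J$ and $\sigma(z)=0$, or $t=U\in I_j$ and $b(t)\ge3\gamma_j\ge\beta_j$. In both cases $\xi^0\in-C_{\beta_j}$ there. Also $C_1\subseteq C_{\beta_j}$, and $\xi(y)$ is a convex combination of $\xi_n$ and $\xi^0(y)$. Summing \eqref{arrow} over the steps gives \eqref{pass}. Now \eqref{sep} excludes $n'<n$.\\[1ex]
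{\bf Claim~3}: {\em The structure $\D_\xi$ is acyclic.}

A cycle must meet a ball, since otherwise $U$ would decrease at every step. Cut the cycle at its points lying in the balls. By Claim~2 the index of the ball never decreases, so it has a constant value $n$. Summing \eqref{pass} around the cycle gives $s\xi_n\in\inte C_{\beta_j}$ for some $s\ge0$. This contradicts $g_{\beta_j}(\xi_n)<0$.\\[1ex]
{\bf Claim~4}: {\em The sequence $\{y_n\}$ satisfies the assumptions of Proposition~{\rm\ref{real}}.}

It is bounded, and $\xi(y_n)=\xi_n$. By Lemma~\ref{block}(a), all steps within block $j$ have positive gain, and at least $N_j^m$ of them have gain at least $\delta_j$. The last point of block $j$ and the first point of block $j+1$ both have $z=3$. The value of $g_1$ at their difference is at least
$$
\tau_j-\tau_{j+1}-(4m+5)(\beta_j+\beta_{j+1})>0,
$$
so this step also has positive gain.

Put $d_n:=s_j$ for the steps within block $j$ that have gain at least $\delta_j$. For every other step choose $d_n\in(0,1]$ with $\omega(d_n)\le a(y_n,y_{n+1})$. By \eqref{par}, that inequality then holds for all $n$, and each block contributes at least $1$ to $\sum d_n$.\medskip

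Proposition~\ref{real} now gives the theorem for $\circ=E$. For $\circ=N$, use \eqref{dual} and apply the proposition to the reflected structure and the chain $\{-y_{-n}\}$. $\h$\medskip

\noindent{\bf Proof of Theorem~\ref{main}}. Now $m$ and $\circ$ are arbitrary. If there is a cycle, repeat it periodically and apply Proposition~\ref{real} with a small constant $d_n$. This proves (i).

Suppose that \eqref{thr} holds and that $\D$ is regular and acyclic. Given $\lambda>0$, there is $\mu>0$ with $\lambda\omega(s)\ge\mu\min\{s,1\}^{\alpha_m}$ for all $s\ge0$. Let $R$ be the reachable set of $x_0$ for the resistance $\lambda\omega$. The problem $(R,\min\{q,1\},f|_R)$ is admissible. Theorem~\ref{evp}, with (A2) if $m=2$ and (A1) otherwise, gives it a trap for the resistance $\mu s^{\alpha_m}$. Worthwhile moves for $\lambda\omega$ do not leave $R$, so this point is a trap of the original problem.

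Suppose that \eqref{thr} fails. For $m\ge3$ apply Theorem~\ref{counter}. For $m\le2$ take $\D\equiv C$, and choose $s_j\in(0,1]$ with $\omega(s_j)\le2^{-|j|}s_j$ for $j\in\Z$. Descend along the line $\R k$, making $\lceil1/s_j\rceil$ steps of gain $\omega(s_j)$ for each $j$. The total descent is finite, and Proposition~\ref{real} applies with $d_n=s_j$ on these steps. $\h$\medskip

Smoothness of the cones does not restore the linear principle.

\begin{Proposition}[\bf smooth counterexamples]\label{smooth}
For $m\ge3$ and $\omega(s)=s$, the structure in Theorem~{\rm\ref{counter}} can be taken of the form $\D_\xi$ with $\xi\in C^\infty$.
\end{Proposition}
{\bf Proof}. We treat $\circ=E$; the other case follows by reflection as above. Write $p=(w,t)\in\R^{m-1}$, $k':=(0,1)$, and $C':=\{t\ge\|w\|\}$. For $j\in\Z$ take an integer $N_j\ge1/\gamma_j$ and put
$$
\eta_j:=\big((-1)^je,\tfrac12\big)/N_j,\qquad\phi_j(w,t):=t-(-1)^jw_1/2.
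$$
{\em Sweep} $j$ consists of $N_j$ segments $[p_n,p_n+\eta_j]$ whose initial points have height $\tau_j$. Their projections to the $w$-space successively cover $[0,e]$, from $0$ to $e$ for even $j$ and from $e$ to $0$ for odd $j$. Number all segments consecutively by $n\in\Z$. For $n$ in sweep $j$ we then have $p_n+\eta_j=p_{n+1}+a_nk'$ with $a_n\ge1/(2N_j)$.

The heights in sweep $j$ lie in the interior of $I_j$. The functional $\phi_j$ is positive on $C'\setminus\{0\}$, is constant on each segment of this sweep, and decreases from one such segment to the next. Hence the segments have open neighborhoods $T_n$ with
\begin{equation}\label{tube}
(T_n-C')\cap T_{n'}=\emptyset\quad\mbox{for all }n'<n.
\end{equation}
Take smooth functions $\chi_n:\R^{m-1}\to[0,1]$ with compact support in $T_n$ that equal $1$ near the $n$th segment. Put $\eta:=\sum_n\chi_n\eta_{j(n)}/(3L_n)$, where $j(n)$ is the sweep of $n$. Choose the integers $L_n$ so large that the $n$th term has $C^{|n|}$-norm at most $2^{-|n|-2}$ and that $p+[0,5]\eta(p)\subseteq T_n$ for $p\in\operatorname{supp}\chi_n$. Then $\eta$ is smooth and $\|\eta\|<1$. Let $\vartheta:\R\to[0,1]$ be smooth and supported in $(-\frac14,\frac14)$, with $\vartheta(0)=1$. The field
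$$
\xi(z,p):=\big(\sigma(z),\ \vartheta(z)\eta(p)+(\sigma(z)^2-1)k'\big)
$$
is smooth and satisfies $g_1(\xi)<0$.

To check acyclicity, put $\pi(y):=(w,U(y))$ and consider a step $y=(z,p)\to v$. If $\vartheta(z)\eta(p)=0$, then \eqref{arrow} and \eqref{U} give $\pi(v)\in\pi(y)-\inte C'$. Otherwise $\pi(y)=p\in\operatorname{supp}\chi_n$ for exactly one $n$, which we call the index of the step. Since $\operatorname{dist}(z+s,J)\ge s-5$ and $k'-\vartheta(z)\eta(p)\in C'$, in this case
$$
\pi(v)\in p+[0,5]\eta(p)-\inte C'\subseteq T_n-\inte C'.
$$
By \eqref{tube}, the indices never decrease along a chain. A cycle thus involves at most one index. For a suitable $j$, the function $\phi_j\circ\pi$ then decreases at every step of the cycle, which is impossible.

For $p$ near the $n$th segment, following the rays of $\xi$ leads from $(0,p)$ to $(3,p+\eta_{j(n)}/L_n)$ and then to $(0,p+\eta_{j(n)}/L_n)$. Start at $(0,p_n)$ and make $L_n$ such round trips, lowering each new point slightly so that all gains are positive. Keep the total lowering below $a_n/2$ and small enough to remain where $\chi_n=1$. A final vertical step reaches $(0,p_{n+1})$ with gain at least $a_n/2$. We obtain a bounded chain indexed by $\Z$ in which sweep $j$ has $N_j$ gains of size at least $1/(4N_j)$. Apply Proposition~\ref{real}, taking each $d_n$ to be the smaller of $1$ and the corresponding gain. $\h$

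\begin{Comment}{\rm For smooth acyclic cone fields with $m\ge3$, exponent $1/m$ suffices by Theorem~\ref{evp}, and exponent $1$ does not by Proposition~\ref{smooth}. We have not determined the critical exponent of this smaller class.}
\end{Comment}

\section{Applications to Variational Rationality}\label{behav}

In the behavioral model of \cite[Section~5]{bmst}, the vector $f(x)$ lists the amounts of $m$ pains caused by the activity $x$. The agent moves when the advantage covers the inconvenience $\omega(q(x,u))k$. The move is judged either with the preferences held before it ($\circ=E$) or with those held after it ($\circ=N$). The next result shows that the agent can approach a trap without knowing the potential $V$. The argument for (ii) is of the ``long orbit or empty value'' type studied in \cite{ikz}.

\begin{Proposition}[\bf convergence of worthwhile moves]
Under the assumptions of Theorem~{\rm\ref{evp}}, fix a bounded open set $\Omega\supseteq f(R(x_0))$, and let $x_{n+1}\in W(x_n)$ for all $n\ge0$.
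\begin{itemize}
\item[\bf(i)] We have $\sum_nq(x_n,x_{n+1})\le\lambda^{-\theta}G_\theta(\Omega)$, and the sequence forward-converges to some $\bar x\in R(x_0)$.
\item[\bf(ii)] Suppose that each move achieves at least half of the supremum of the gains available in $W(x_n)$. If $\circ=E$, suppose also that $f$ is continuous. Then $\bar x$ is a trap for every resistance $\lambda's^{1/\theta}$ with $\lambda'>\lambda$.
\end{itemize}
\end{Proposition}
{\bf Proof}. Steps with $x_{n+1}=x_n$ have zero gain, and the other steps give a chain in $\Omega$. Hence
$$
\lambda^\theta\sum_nq(x_n,x_{n+1})\le\sum_na(f(x_n),f(x_{n+1}))^\theta\le G_\theta(\Omega).
$$
This proves (i) and shows that the gains tend to zero.

For (ii), suppose that $u\ne\bar x$ and $a(f(\bar x),f(u))\ge\lambda'q(\bar x,u)^{1/\theta}$. We have
$$
\liminf_na(f(x_n),f(u))\ge a(f(\bar x),f(u)).
$$
For $\circ=E$ this follows from the continuity of $f$ and the lower semicontinuity of $\D$. For $\circ=N$ it follows from $a(f(x_n),f(u))\ge a(f(\bar x),f(u))+g_C(f(x_n)-f(\bar x))$. Also $\limsup_nq(x_n,u)\le q(\bar x,u)$. Thus $u\in W(x_n)$ for large $n$, with a gain bounded away from zero. This contradicts the rule for choosing the moves. $\h$\medskip

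Theorem~\ref{main} now has the following meaning for agents with regular preferences. With two kinds of pain, it is enough that no two outcomes each look strictly better than the other. Any resistance proportional to distance then guarantees a trap. With $m\ge3$ kinds of pain, an agent whose preferences have no cycle of any length may still find a worthwhile move from every position, although all outcomes are bounded. Traps are guaranteed for all such agents and all bounded admissible problems exactly when the resistance to a small change of size $s$ is at least of order $s^{1/m}$.

\end{document}
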